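# Error Correction Can Destabilize Post-Training Quantization: Sharp Growth Rates in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent post-training quantization methods such as Qronos refit each layer to cancel error inherited from earlier layers. Zhang, Zhang, Colbert, and Saab proved that this gives Qronos a better single-layer error bound than OPTQ. We show that the advantage cannot be extended to deep ReLU networks. Suppose that no block of consecutive layers amplifies small perturbations by more than a factor $K$. For fine grids, the error of OPTQ then grows at most linearly in depth. Least-squares correction can make it grow exponentially, and the worst-case base is exactly $(1+K)/2$. For Qronos itself the base is $\frac{3\sqrt3}{8}K+O(1)$. On an explicit network of width five with grid step $2^{-b}$, Qronos merges three distinct classes within $b+2$ layers, while OPTQ has entry-wise error $4\cdot2^{-b}$ at every depth. Finally, the instability follows from layer-wise accuracy alone. Among methods that solve each layer's reconstruction problem within a factor $\kappa$, the best possible base lies between $K/(10\kappa)$ and $K/\kappa$ whenever $K\ge40\kappa^2$.

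## 1. Introduction

Post-training quantization (PTQ) moves the weights of a trained network onto a grid, usually one layer at a time. When a layer with weights $W$ is reached, its input on the calibration data has already drifted from $X$ to some $\widetilde X$. OPTQ [2] ignores the drift and seeks $Q$ with $\widetilde XQ\approx\widetilde XW$. Qronos [3], QEP [4], and GPFQ [5] try to undo it by seeking $\widetilde XQ\approx XW$.

Zhang, Zhang, Colbert, and Saab [1] quantified the difference. The error of OPTQ contains the inherited term $(X-\widetilde X)W$, whereas in Qronos that term first passes through two orthogonal projections. They also point out that their estimates can be chained across layers. It is therefore natural to look for a whole-network guarantee for Qronos that is at least as good as the one for OPTQ. We show that there is none, and we determine how large the loss can be.

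### 1.1. Contributions

We study *$K$-stable* ReLU networks, in which every block of consecutive layers has Jacobian norm at most $K$ at the calibration samples.

**An explicit separation.**
- Theorem 4.1 gives a $3$-stable network of width five on which Qronos doubles the error at each layer until three classes merge. The error of OPTQ does not change with depth.

**Growth rates in depth.**
- For least-squares correction of strength $\alpha$, the worst-case base of growth is exactly $1+\frac\alpha2(K-1)$ (Theorems 3.2 and 5.1).
- For Qronos, we locate the base within an additive $1/2$. When $K\ge4$, its two projections are exponentially worse than a single projection.

**A lower bound for every accurate method.**
- Any constant-factor guarantee for the layer-wise reconstruction problem forces exponential growth on some stable network (Theorem 6.1). This holds even if the method sees the entire network.
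- A simple guarded correction matches the base of this lower bound within a factor of $10$ (Proposition 6.2).

### 1.2. Preliminaries and Notation

We write $Y_j$ for the $j$-th column of $Y$ and $Y_{\ge j}$ for the columns from $j$ on. The orthogonal projections onto the column space of $Y$ and onto its complement are $P_Y$ and $P_{Y^\perp}$. The symbols $\odot$ and $\otimes$ denote entry-wise and Kronecker products, $e_j$ is a standard basis vector, and $\mathbf 1$ is an all-ones vector. An unmarked norm is the Euclidean or operator norm.

Let $\phi(t)=\max(t,0)$. The rows of $X^{[0]}=\widetilde X^{[0]}$ are the calibration samples, and
$$
Z^{[\ell]}=X^{[\ell-1]}W^{[\ell]},\quad X^{[\ell]}=\phi(Z^{[\ell]}),\qquad
\widetilde Z^{[\ell]}=\widetilde X^{[\ell-1]}Q^{[\ell]},\quad \widetilde X^{[\ell]}=\phi(\widetilde Z^{[\ell]}).
$$
The error at layer $\ell$ is $E^{[\ell]}=Z^{[\ell]}-\widetilde Z^{[\ell]}$. The *mask* $D^{[\ell]}$ is the $0/1$ matrix marking the positive entries of $Z^{[\ell]}$. It is *preserved* if it also marks exactly the positive entries of $\widetilde Z^{[\ell]}$. Put
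$$
\mathcal J^{[\ell]}(E)=(D^{[\ell]}\odot E)\,W^{[\ell+1]}.
$$

**Definition 1.1.** Let $K\ge1$. The network is *$K$-stable* if
$$
\|\mathcal J^{[\ell]}\cdots\mathcal J^{[k]}(E)\|_F\le K\|E\|_F\qquad\text{for all }E\text{ and all }1\le k\le\ell.
$$
It is *regular* if the matrices $W^{[\ell]}$ and $Z^{[\ell]}$ take finitely many values, no $Z^{[\ell]}$ has a zero entry, and every $X^{[\ell]}$ has full column rank.

The maps $\mathcal J^{[\ell]}$ act row by row, so stability is a condition on the Jacobian at each sample. Our examples have infinitely many layers, and we examine the first $L$. Regularity rules out growth caused by large weights or deteriorating conditioning.

The alphabet is $\delta\mathbb Z$, so there is no clipping. The scalar quantizer $\mathcal Q$ rounds to a neighboring grid point, either the nearest one or a random one.

## 2. Background and Related Work

### 2.1. Existing Guarantees Across Depth

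Multi-layer bounds are usually obtained by multiplying per-layer amplification factors [4, 7, 8]. On a $K$-stable network, that argument gives the base $K$ with or without correction. The lower bounds of Saab, Zhang, and Zhang [9] concern a single layer, as does the clipping counterexample of Chee et al. [10].

The closest earlier work is that of Guo [6]. Arai and Ichikawa [4] argued that correction reduces the output error. Guo examines whether correction is never worse than no correction, proves mean-square guarantees, and identifies limits imposed by nonlinear geometry and finite codebooks. We therefore do not claim the qualitative observation that correction can hurt. To our knowledge, the exponential separation on stable networks, its rate, and the algorithm-independent lower bound are new.

Several ideas come from elsewhere. A least-squares projection can destabilize a map that contracts in a different norm, as Tsitsiklis and Van Roy [11] showed for fitted value iteration. The adapted norm in Section 3 is the device of Rota and Strang [12]. Our stability hypothesis is in the spirit of the noise stability studied by Arora et al. [13].

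### 2.2. OPTQ, Least-Squares Correction, and Qronos

Consider one layer with $W\in\mathbb R^{N\times N'}$, and let $\widetilde X$ have full column rank. Each column $w$ of $W$ is treated separately.

- **OPTQ** with damping $\lambda\ge0$ rounds the coordinates of $w$ in order. After each rounding, it adjusts the remaining coordinates to minimize the resulting change in the quadratic form $\widetilde X^\top\widetilde X+\lambda I$.
- **LS$_\alpha$**, for $\alpha\in[0,1]$, replaces $w$ by $w+\alpha\widetilde X^\dagger(X-\widetilde X)w$ and then runs OPTQ. This is the correction of [4]. The case $\alpha=0$ is OPTQ, and $\alpha=1$ is the variation of Qronos in [1, Remark 5.2].
- **Qronos**, as stated in [1], sets $q_1=\mathcal Q\big(\widetilde X_1^\top(Xw-\widetilde X_{\ge2}w_{\ge2})/\|\widetilde X_1\|^2\big)$. It replaces $w_{\ge2}$ by $\widetilde X_{\ge2}^\dagger(Xw-q_1\widetilde X_1)$ and runs OPTQ on these coordinates with data $\widetilde X_{\ge2}$.

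**Lemma 2.1 (One layer; from [1]).** *Each of these methods satisfies*
$$
XW-\widetilde XQ=T(\widetilde X)\,(X-\widetilde X)W+R,\qquad 
\|R\|_F\le\delta\sqrt{N'\big(\|\widetilde X\|_F^2+N\lambda\big)},
$$
*where $T(Y)=I-\alpha P_Y$ for LS$_\alpha$, and $T(Y)=P_{Y_{\ge2}^\perp}P_{Y_1^\perp}$ for Qronos.*

*Proof.* By [1, Proposition 3.2], undamped OPTQ on a matrix $Y$ of full column rank gives
$$
\|Y(w-q)\|^2=\sum_j r_j^2\,\|P_{Y_{\ge j+1}^\perp}Y_j\|^2,
$$
where the scalar rounding errors satisfy $|r_j|\le\delta$. Damping amounts to appending the rows $\sqrt\lambda I$ to $\widetilde X$. This proves the claim for LS$_\alpha$.

By the proof of [1, Lemma 5.1], the error of Qronos after its first step is $T(\widetilde X)(X-\widetilde X)w+r_1P_{\widetilde X_{\ge2}^\perp}\widetilde X_1$. The remaining steps add an OPTQ error in the column space of $\widetilde X_{\ge2}$, which is orthogonal to the $r_1$ term. ∎

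## 3. Upper Bounds Across Depth

The growth rate depends on how well $T$ can be approximated by a multiple of the identity.

**Lemma 3.1.** *Orthogonal projections $P,P_1,P_2$ satisfy*
$$
\big\|(I-\alpha P)-(1-\tfrac\alpha2)I\big\|\le\tfrac\alpha2,\qquad
\big\|P_2P_1-\tfrac13I\big\|\le\tfrac23,\qquad
\big\|P_2P_1-\tfrac38I\big\|\le\tfrac{3\sqrt3}8 .
$$

The first two inequalities are standard facts about averaged operators [14]. Appendix A.1 proves all three.

**Theorem 3.2 (Growth of the error).** *Quantize a $K$-stable network by one of the methods of Section 2.2. Suppose that the masks of layers $1,\dots,L-1$ are preserved, and that Lemma 2.1 applies with $\|R\|_F\le\varepsilon$ at layers $1,\dots,L$. Then*
$$
\|E^{[L]}\|_F\le K\varepsilon\sum_{k=0}^{L-1}\rho_+^{\,k},\tag{3.1}
$$
*where*
$$
\rho_+=1+\tfrac\alpha2(K-1)\ \text{ for LS}_\alpha,\qquad
\rho_+=\min\Big\{\tfrac{1+2K}3,\ \tfrac{3+3\sqrt3K}8\Big\}\ \text{ for Qronos}.
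$$
*In particular, OPTQ satisfies $\|E^{[L]}\|_F\le KL\varepsilon$.*

*Proof.* Define the norms
$$
|E|_\ell=\max_{\ell\le k\le L}\|\mathcal J^{[k-1]}\cdots\mathcal J^{[\ell]}(E)\|_F,
$$
where the empty product is the identity. They satisfy
$$
\|E\|_F\le|E|_\ell\le K\|E\|_F,\qquad |\mathcal J^{[\ell]}(E)|_{\ell+1}\le|E|_\ell.\tag{3.2}
$$
If $s\ge0$ and $\|T-sI\|\le r$, then
$$
|TE|_\ell\le s|E|_\ell+K\|(T-sI)E\|_F\le(s+rK)|E|_\ell .
$$
By Lemma 3.1, we may take $s+rK=\rho_+$.

A preserved mask gives $X^{[\ell]}-\widetilde X^{[\ell]}=D^{[\ell]}\odot E^{[\ell]}$. Lemma 2.1 therefore reads
$$
E^{[\ell+1]}=T(\widetilde X^{[\ell]})\,\mathcal J^{[\ell]}(E^{[\ell]})+R .
$$
Hence $|E^{[\ell+1]}|_{\ell+1}\le\rho_+|E^{[\ell]}|_\ell+K\varepsilon$. Since $|E^{[1]}|_1\le K\varepsilon$, the bound follows. ∎

**Corollary 3.3.** *Fix a regular $K$-stable network and $\lambda\ge0$. There are $c,C>0$ such that the hypotheses of Theorem 3.2 hold with $\varepsilon=C\delta$ whenever $\delta\sum_{k<L}\rho_+^k\le c$.*

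*Proof.* By regularity, there is $c_0>0$ such that $\|E^{[\ell]}\|_F\le c_0$ preserves the mask and keeps $\widetilde X^{[\ell]}$ bounded and of full column rank. Lemma 2.1 then gives $\|R\|_F\le C\delta$ at the next layer. Take $c=c_0/(KC)$ and induct on $\ell$ using (3.1). ∎

## 4. An Adversarial Construction for Qronos

### 4.1. Doubling and Collapse

We use seven samples. One is labeled $0$. The others are labeled $(i,s)$, where $i\in\{1,2,3\}$ is a class and $s\in\{1,2\}$. Identify $\mathbb R^7$ with $\mathbb Re_0\oplus(\mathbb R^3\otimes\mathbb R^2)$. Put $u=(1,1)^\top$ and $z=(0,1)^\top$, and for $x\in\mathbb R^2$ define
$$
X(x)=\big[\,2e_0,\ \ \mathbf 1\otimes z,\ \ I_3\otimes x\,\big]\in\mathbb R^{7\times5},
\qquad
A=\begin{pmatrix}1&-2&-2\\-2&1&-2\\-2&-2&1\end{pmatrix}.
$$
Let $X^{[0]}$ be the diagonal matrix with entry $12$ at the three samples $(i,1)$ and entry $1$ elsewhere. The weights are
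$$
W^{[1]}=(X^{[0]})^{-1}X(u),\qquad W^{[\ell]}=W:=\operatorname{diag}(1,1,A)\quad(\ell\ge2).
$$
For $x\ge0$ we have $\phi(X(x)W)=X(x)$. Thus $X^{[\ell]}=X(u)$ for all $\ell\ge1$, and the last three neurons hold a one-hot code of the class.

**Theorem 4.1.** *This network is $3$-stable. Moreover, every block of layers after the first is globally $3$-Lipschitz on nonnegative inputs. Let $\delta=2^{-b}$ with $b\ge4$, let $\lambda\ge0$, and use nearest rounding.*

1. *OPTQ gives $\max_{i,j}|(X^{[L]}-\widetilde X^{[L]})_{ij}|=4\delta$ for every $L\ge1$.*
2. *At some layer $\ell\le b+2$, Qronos gives identical activations to three samples from three different classes. However the later layers are quantized, $\max_{i,j}|(X^{[L]}-\widetilde X^{[L]})_{ij}|\ge\frac12$ for every $L\ge b+2$.*

*Proof.* **Stability.** At a sample of class $i$, the Jacobian on the last three neurons is $e_ie_i^\top A$. This matrix is idempotent and has norm $3$. On the first two neurons the Jacobian is a coordinate projection.

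For the global claim, note that if $a\ge0$ then $Aa$ has at most one positive entry. Hence $a\mapsto\phi(Aa)$ is idempotent on the nonnegative orthant. It is $3$-Lipschitz because $\|A\|=3$.

**The first layer.** Since $X^{[0]}$ is diagonal, both methods round $W^{[1]}$ entry by entry. Only the three entries equal to $1/12$ are off the grid, and each is at distance $\delta/3$ from it. Thus $\widetilde X^{[1]}=X(x^{(1)})$ with $x^{(1)}=(1\pm4\delta,1)^\top$. OPTQ leaves the later integer weights unchanged, which proves part 1.

**One layer of Qronos.** Suppose that $\widetilde X=X(x)$, where $x$ has positive entries and $\|x\|\le1.7$. This holds for $x^{(1)}$. Then $\widetilde X$ has rank five, and its column space is the orthogonal sum
$$
\mathbb Re_0\ \oplus\ (\mathbf 1\otimes\mathbb R^2)\ \oplus\ (\mathbf 1^\perp\otimes x).
$$
The first two neurons have $Xw=\widetilde Xw$ with $w$ on the grid, so Qronos leaves them unchanged. The target of class neuron $j$ is
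$$
A_j\otimes u=-\mathbf 1\otimes u+(3e_j-\mathbf 1)\otimes u.
$$
The first column of $\widetilde X$ is orthogonal to this target and to the other columns. Hence $q_1=0$, and the refit produces the projection of the target,
$$
-\mathbf 1\otimes u+(3e_j-\mathbf 1)\otimes P_xu .
$$
This equals $2P_xu-u$ on class $j$ and $-u-P_xu$ on the other classes.

Next the second weight is rounded, which changes it by some $r$ with $|r|\le\delta/2$. Each remaining weight is updated by $-r\langle x,z\rangle/(\|x\|^2+\lambda)$. These three weights are then rounded without further updates, because their columns are orthogonal. On each class, rounding therefore adds a vector
$$
r\Big(z-\frac{\langle x,z\rangle}{\|x\|^2+\lambda}\,x\Big)+r'x,\qquad |r'|\le\frac\delta2,
$$
whose norm is at most $\frac\delta2(1+\|x\|)\le1.35\,\delta$.

On the other classes the pre-activation stays negative, since $P_xu\ge0$ and $1.35\delta<1$. By symmetry, the pre-activation $x'$ on class $j$ does not depend on $j$. The next activation matrix is thus $X(\phi(x'))$, where
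$$
\|x'-(2P_xu-u)\|\le1.35\,\delta .
$$

**Doubling.** Let $\theta$ and $\theta'$ be the angles that $x$ and $x'$ make with $u$. Positivity of $x$ means $\theta<\pi/4$. The vector $2P_xu-u$ is the reflection of $u$ in the line through $x$. It has norm $\sqrt2$ and makes the angle $2\theta$ with $u$. Since $1.35\delta/\sqrt2\le\sin\delta$, we obtain
$$
\theta'\ge2\theta-\delta,\qquad \|x'\|\le\sqrt2+1.35\delta\le1.7 .
$$
Initially $\tan\theta_1\ge2\delta/(1+2\delta)\ge16\delta/9$, so $\theta_1\ge3\delta/2$. While the vectors $x^{(\ell)}$ remain positive, it follows that $\theta_\ell\ge\delta+2^{\ell-2}\delta$. At $\ell=b+2$ this exceeds $\pi/4$.

Hence some $x^{(\ell)}$ with $\ell\le b+2$ has a zero coordinate $s$. Rows $(1,s)$, $(2,s)$, and $(3,s)$ of $\widetilde X^{[\ell]}$ then coincide, and they coincide in all later layers. The true rows differ by $1$ in some entry, which proves part 2. ∎

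### 4.2. Insights and Practical Implications

**Remark 4.2 (A gain at every layer).** To first order, the error inherited by a class neuron is proportional to $(1,-2,-2)$ across the three classes. The refit subtracts the mean and leaves $(2,-1,-1)$. The squared error falls from $9$ to $6$, in agreement with [1]. However, the only entry that passes through the ReLU has doubled.

**Remark 4.3 (Ordering and sample size).** In the repeated layers the columns are already sorted by decreasing norm, since $2>\sqrt3>1.7$. Replicating all samples only rescales $\lambda$. The failure therefore persists when the calibration set represents the data distribution exactly.

## 5. Sharpness of the Growth Rates

Define
$$
\rho_-=1+\tfrac\alpha2(K-1)\ \text{ for LS}_\alpha,\qquad
\rho_-=\max\Big\{\tfrac{1+K}2,\ \tfrac{3\sqrt3}8\sqrt{K^2-1}\Big\}\ \text{ for Qronos}.
$$
For LS$_\alpha$ we have $\rho_-=\rho_+$. For Qronos we have $\rho_+-\rho_-\le\frac12$. To see this, compare the first terms when $K\le4$ and the second terms when $K\ge4$.

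**Theorem 5.1 (Lower bound).** *Fix one of these methods, either rounding rule, and $\lambda\ge0$. Let $1<\rho<\rho_-$. There are a regular $K$-stable network and constants $\mu>\rho$ and $c>0$ with the following property. Whenever $\delta=2^{-b}$ and $\delta\mu^L\le c$, the first $L$ masks are preserved and*
$$
\|E^{[L]}\|_F\ \ge\ \|X^{[L]}-\widetilde X^{[L]}\|_F\ \ge\ \delta\mu^L .
$$

### 5.1. Two Auxiliary Lemmas

The first layer of each example creates an initial error that later rounding cannot cancel.

**Lemma 5.2 (Initial error).** *Let $Z$ be a matrix with $Z_{ij}>0$, let $b_0\in\mathbb N$, and put $\Lambda=3\cdot2^{b_0}Z_{ij}$. Let $X^{[0]}$ be the identity with its $i$-th diagonal entry replaced by $\Lambda$, and let $W^{[1]}=(X^{[0]})^{-1}Z$. Suppose that $\delta=2^{-b}$ with $b\ge b_0$, and that each weight is rounded to a neighboring grid point.*

*Then $|E^{[1]}_{ij}|\ge\Lambda\delta/3$. The entries of $E^{[1]}$ have magnitude at most $\Lambda\delta$ in row $i$ and at most $\delta$ elsewhere.*

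*Proof.* The number $W^{[1]}_{ij}/\delta=2^{b-b_0}/3$ is at distance $1/3$ from $\mathbb Z$. The upper bounds are immediate. ∎

Since $X^{[0]}$ is diagonal, every method of Section 2.2 rounds this layer entry by entry.

Now suppose that $Z$ has no zero entry, that $X=\phi(Z)$ has full column rank, and that $XW=\Pi Z$ for a permutation matrix $\Pi$. Starting from $Z^{[1]}=Z$ and repeating $W$ gives a regular network with $Z^{[\ell]}=\Pi^{\ell-1}Z$. Let $D$ be the mask of $Z$, and let $\mathcal E$ be the space of matrices supported on $D$. Define
$$
\mathcal T:\mathcal E\to\mathcal E,\qquad \mathcal T(G)=D\odot\big(\Pi^{-1}T(X)\,G\,W\big).
$$
We call an eigenvalue *dominant* if it is real, simple, and larger than the modulus of every other eigenvalue.

**Lemma 5.3 (From linear to actual growth).** *Suppose that $\mathcal T$ has a dominant eigenvalue $\mu>1$. Suppose also that its left eigenvector $\Psi\in\mathcal E$ satisfies, for some $(i,j)$,*
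$$
|\Psi_{ij}|>3\sum_{k\ne j}|\Psi_{ik}|.\tag{5.1}
$$
*Take the first layer from Lemma 5.2 with $b_0$ large, and repeat $W$ afterwards. Then there is $c>0$ such that, whenever $\delta=2^{-b}$ and $\delta\mu^L\le c$, the first $L$ masks are preserved and $\|X^{[L]}-\widetilde X^{[L]}\|_F\ge\delta\mu^L$.*

The proof is in Appendix A.2.

### 5.2. Proof of Theorem 5.1

**Step 1: a family of layers.** We start from the following data, to be chosen in Step 3:

- a matrix $A\in\mathbb R^{n\times n}$ with unit diagonal and row norms at most $K'<K$;
- a nonnegative matrix $U\in\mathbb R^{n\times r}$ of full column rank;
- permutation matrices $V$ and $S$ with $VA=AV$ and $VU=US$.

For small $\tau>0$, put $u_s=e_s+\tau\mathbf 1\in\mathbb R^3$, $U_\tau=U+\tau\mathbf 1\mathbf 1^\top$, and $F=\mathbf 1\mathbf 1^\top-I_n$. Define
$$
X=\big[\,U_\tau\otimes u_3,\ \ I_n\otimes u_1,\ \ M\,I_n\otimes u_2\,\big],\qquad
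W_0=\begin{pmatrix}I_r&0&0\\0&A&0\\0&-\tau F&I_n-\tau F\end{pmatrix}.
$$
The samples are indexed by $(i,s)$ with $i\le n$ and $s\le3$, and the neurons form three groups. We have
$$
Z:=XW_0=\big[\,U_\tau\otimes u_3,\ \ A\otimes u_1-\tau M\,F\otimes u_2,\ \ M(I_n-\tau F)\otimes u_2\,\big].
$$
Take $M=M(\tau)$ so large that the off-diagonal blocks of the middle group are negative. Then $Z$ has no zero entry and $\phi(Z)=X$. The space $\mathcal E$ does not depend on $\tau$.

Put $\Sigma=\operatorname{diag}(S,V,V)$ and $W=W_0\Sigma$. Then $XW=\Pi Z$ with $\Pi=V\otimes I_3$.

At sample $(i,s)$, the active neurons are the first group and the $i$-th neuron of each other group. Let $D_i$ be the coordinate projection onto them. Then $D_iW_0D_i=D_i$, so $D_iW_0$ is idempotent. Since $\Sigma$ commutes with $W_0$, the Jacobian of any $k$ consecutive layers has the form $(D_iW_0)^k\Sigma^k$. Its norm is at most $K'+\tau\sqrt{2n}$. The network is therefore $K$-stable for small $\tau$.

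**Step 2: the limit $\tau\to0$.** Rescaling columns does not change $T(X)$. After removing the factor $M$, the matrix $X$ tends to $[U\otimes e_3,\ I\otimes e_1,\ I\otimes e_2]$, which has full column rank. Hence $X$ has full column rank for small $\tau$, and
$$
T(X)\ \to\ \sum_{s=1}^3T_s\otimes e_se_s^\top,\qquad T_1=T_2=(1-\alpha)I,\quad T_3=T(U).
$$
For Qronos, read $T_1=T_2=0$. Also $W\to\operatorname{diag}(S,AV,V)$.

The limit of $\mathcal T$ is thus a direct sum over the three groups. On the first and third groups it has norm at most $1$. The middle group is spanned by the matrices $\operatorname{diag}(t)\otimes e_s$, and on these the limit acts by
$$
t\mapsto V^\top(T_s\odot A^\top)\,t .
$$
This map has norm at most $1$ for $s=1,2$. For $s=3$ its matrix is
$$
\Gamma=V^\top\big(T(U)\odot A^\top\big).
$$

Suppose that $\Gamma$ has a dominant eigenvalue larger than $\rho$. It is then dominant for the limit of $\mathcal T$. The corresponding left eigenvector has at most one nonzero entry in each row, so it satisfies (5.1). A simple eigenvalue and its eigenvector vary continuously. Hence Lemma 5.3 applies for small $\tau$, with $\mu>\rho$. It remains to choose the data.

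**Step 3a: LS$_\alpha$.** Let $n$ be prime and let $r<n/2$ be odd. Let $P$ project $\mathbb R^n$ onto the Fourier modes with frequencies $|k|\le(r-1)/2$. Then
$$
P_{jj}=p:=\frac rn,\qquad P_{jk}=\frac{\sin(\pi r(j-k)/n)}{n\sin(\pi(j-k)/n)}\ne0\quad(j\ne k).
$$
The range of $P$ contains $\mathbf 1$, so it has a basis of positive vectors. Take these as the columns of $U$, and set
$$
K'=\frac1{1-2p},\qquad A=K'(I-2P),\qquad V=I,\qquad S=I.
$$
Since $I-2P$ is orthogonal, $A$ has unit diagonal and rows of norm $K'$.

The matrix $\Gamma=K'(I-\alpha P)\odot(I-2P)$ has positive entries. Each of its rows sums to
$$
K'\big[(I-\alpha P)(I-2P)\big]_{jj}=K'(1-2p+\alpha p)=1+\tfrac\alpha2(K'-1).
$$
By Perron's theorem, this number is its dominant eigenvalue. The available values of $K'$ are dense in $(1,\infty)$, so we can choose $K'<K$ with this eigenvalue above $\rho$.

**Step 3b: Qronos, first bound.** In Step 3a, replace $U$ by $\operatorname{diag}(1,U)$ and $A$ by $\operatorname{diag}(1,A)$. The first column of $U$ is now orthogonal to the rest, so $T(U)=\operatorname{diag}(0,I-P)$. The dominant eigenvalue of $\Gamma$ is $(1+K')/2$.

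**Step 3c: Qronos, second bound.** Let $n=r=2$, and let $V=S$ swap the two coordinates. With $h=\sqrt{K'^2-1}$, take
$$
U=\frac12\begin{pmatrix}1&\sqrt3\\\sqrt3&1\end{pmatrix},\qquad A=\begin{pmatrix}1&-h\\-h&1\end{pmatrix}.
$$
Multiplying the two projections gives
$$
T(U)=\frac{\sqrt3}8\begin{pmatrix}\sqrt3&-1\\-3&\sqrt3\end{pmatrix},\qquad
\Gamma=\frac{\sqrt3}8\begin{pmatrix}3h&\sqrt3\\\sqrt3&h\end{pmatrix}.
$$
The Perron eigenvalue of $\Gamma$ exceeds $\frac{3\sqrt3}8h$. Taking $K'$ close to $K$ completes the proof. ∎

### 5.3. Insights and Practical Implications

**Remark 5.4 (Precision).** Consider keeping the errors of the first $L$ layers of these networks below a small constant, using a fine dyadic grid. The correcting method needs $b\ge L\log_2\mu-O(1)$ bits after the binary point. By Corollary 3.3, OPTQ needs only $\log_2L+O(1)$.

**Remark 5.5 (Partial correction).** Every fixed strength $\alpha>0$ permits exponential growth, including the default $\alpha=1/2$ of [4]. On the other hand, $\alpha\le1/(KL)$ keeps the bound (3.1) within a factor $\sqrt e$ of the bound for OPTQ.

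**Remark 5.6 (One projection or two).** In Step 3c the matrix $X$ is square and invertible. Thus LS$_1$ has $T=0$ and error $O(\delta)$ at every depth, while the error of Qronos grows exponentially when $K\ge4$.

## 6. A Lower Bound for Every Accurate Method

One might hope to avoid these examples by solving each layer's reconstruction problem differently. Write $X=X^{[\ell-1]}$ and $\widetilde X=\widetilde X^{[\ell-1]}$. We call $Q^{[\ell]}$ *$(\kappa,C)$-accurate* if
$$
\|XW^{[\ell]}-\widetilde XQ^{[\ell]}\|_F\ \le\ \kappa\,\|P_{\widetilde X^\perp}XW^{[\ell]}\|_F+C\delta\,(1+\|\widetilde X\|_F).\tag{6.1}
$$
The norm multiplying $\kappa$ is the smallest error attainable with real weights. By Lemma 2.1, LS$_1$ is accurate with $\kappa=1$, and so is the exact minimizer over the grid. Any $\kappa$-approximation of that integer least-squares problem also satisfies (6.1) for a suitable $C$.

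**Theorem 6.1.** *Let $\kappa\ge1$, $K\ge40\kappa^2$, and $C>0$. There are a regular $K$-stable network of width three, with diagonal $X^{[0]}\in\mathbb R^{4\times4}$, and constants $c,b_0>0$ with the following property. Let $\delta=2^{-b}$ with $b\ge b_0$, and round the first layer entry by entry to neighboring grid points. If $Q^{[2]},\dots,Q^{[L]}$ are any $(\kappa,C)$-accurate real matrices, then*
$$
\max_{\ell\le L}\|E^{[\ell]}\|_F\ \ge\ \min\Big\{c,\ \delta\Big(\frac K{10\kappa}\Big)^L\Big\}.
$$

*Proof.* **The network.** Put $\beta=5\kappa$ and $\zeta=(-1,\ 1,\ \beta^2+\beta-1,\ \beta^2+\beta+1)^\top$. Let $g_\ell=\beta\mathbf 1-\zeta$ for odd $\ell$, and $g_\ell=\zeta-\beta^2\mathbf 1$ for even $\ell$. Then
$$
a_\ell:=\phi(g_\ell)=
\begin{cases}(\beta+1,\ \beta-1,\ 0,\ 0)^\top,&\ell\text{ odd},\\ (0,\ 0,\ \beta-1,\ \beta+1)^\top,&\ell\text{ even}.\end{cases}
$$
Let $d_\ell\in\{0,1\}^4$ mark the support of $a_\ell$.

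Put $Y=M[\mathbf 1,\ \zeta+2\cdot\mathbf 1]$. For large $M$ we can write $g_\ell=Y\omega_\ell$ with $\|\omega_\ell\|\le0.01$. With $K_0=0.99K$, set
$$
Z^{[1]}=[g_1,Y],\qquad W^{[\ell]}=\begin{pmatrix}-K_0&0\\ \omega_\ell&I_2\end{pmatrix}\quad(\ell\ge2).
$$
The first layer is given by Lemma 5.2 at the entry $(2,1)$.

The first column of $Z^{[\ell+1]}$ is $g_{\ell+1}-K_0a_\ell$. The vectors $a_\ell$ and $a_{\ell+1}$ have disjoint supports, so $X^{[\ell]}=[a_\ell,Y]$ for all $\ell\ge1$. The network is regular.

We have $\|W^{[\ell]}\|\le K_0+0.01\le K$ for $\ell\ge2$. At each sample the first neuron is inactive in every other layer. A block of two or more layers therefore has Jacobian norm at most $1+0.01(1+K_0)\le K$. So the network is $K$-stable.

**The normal vectors.** The vector
$$
\nu=(1-\beta,\ 1+\beta,\ -1-\beta^2,\ \beta^2-1)^\top
$$
is orthogonal to $\mathbf 1$, $\zeta$, and $a_1$. It satisfies $\sqrt2\beta^2\le\|\nu\|\le\sqrt2(\beta^2+1)$.

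Reversing the four coordinates preserves the column space of $Y$ and swaps $a_1$ with $a_2$. Let $\nu'$ be the reversal of $\nu$. A unit normal $n_\ell$ to the columns of $X^{[\ell]}$ is then $\nu/\|\nu\|$ for odd $\ell$ and $\nu'/\|\nu\|$ for even $\ell$. The vector
$$
d_2\odot\nu'+\nu/\beta=\big(\tfrac1\beta-1,\ \tfrac1\beta+1,\ 1-\tfrac1\beta,\ 1-\tfrac1\beta\big)^\top
$$
has norm at most $2$. By symmetry, for every $\ell$,
$$
\|d_{\ell+1}\odot n_{\ell+1}+n_\ell/\beta\|\le\sqrt2/\beta^2.\tag{6.2}
$$

**Reduction to small errors.** Let $f_\ell=\|E^{[\ell]}\|_F$. Choose $c\le1$ so small that $f_\ell\le c$ has three consequences:

- the mask of layer $\ell$ is preserved;
- $\widetilde X^{[\ell]}$ has rank three;
- its columns have a unit normal $\widetilde n_\ell$ with $\|\widetilde n_\ell-n_\ell\|\le0.01/K$.

We may assume $f_\ell\le c$ for all $\ell\le L$, since otherwise there is nothing to prove. The last term of (6.1) is then at most $C'\delta$, where $C'$ does not depend on $b_0$.

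Let $y_\ell$ be the first column of $E^{[\ell]}$, and put $s_\ell=|\langle d_\ell\odot n_\ell,y_\ell\rangle|$. We prove by induction that
$$
f_\ell\le Ks_\ell,\qquad s_\ell\ge C'\delta,\qquad s_\ell\ge\delta\big(K/(10\kappa)\big)^\ell.\tag{6.3}
$$
Since $f_L\ge s_L$, this implies the theorem.

**Base case.** The second entry of $n_1$ is at least $1/(\sqrt2\beta)$. Lemma 5.2 gives
$$
s_1\ge\Big(\frac{\Lambda}{15\sqrt2\,\kappa}-1\Big)\delta,\qquad f_1\le(\sqrt3\Lambda+3)\delta .
$$
Since $15\sqrt6\,\kappa<K$, all three inequalities hold when $b_0$ is large.

**Inductive step.** Let $G=X^{[\ell]}-\widetilde X^{[\ell]}=D^{[\ell]}\odot E^{[\ell]}$. Because $\widetilde n_\ell^\top\widetilde X^{[\ell]}=0$, the row vector
$$
\sigma:=\widetilde n_\ell^\top E^{[\ell+1]}=\widetilde n_\ell^\top X^{[\ell]}W^{[\ell+1]}=\widetilde n_\ell^\top GW^{[\ell+1]}
$$
does not depend on $Q^{[\ell+1]}$. Its norm is the quantity multiplying $\kappa$ in (6.1).

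Replacing $\widetilde n_\ell$ by $n_\ell$ and dropping $\omega_{\ell+1}$ changes $\sigma$ by at most $0.02f_\ell$. The result is $(\pm K_0s_\ell,\ n_\ell^\top G_{\ge2})$. Using $f_\ell\le Ks_\ell$, we obtain
$$
|\sigma_1|\ge0.97Ks_\ell,\qquad \|\sigma\|\le(\sqrt2+0.02)Ks_\ell .
$$
By (6.1) and $C'\delta\le s_\ell$,
$$
f_{\ell+1}\le\kappa\|\sigma\|+s_\ell\le1.5\,\kappa Ks_\ell .
$$
It follows that
$$
|\langle n_\ell,y_{\ell+1}\rangle|\ge|\sigma_1|-0.01f_{\ell+1}/K\ge0.96Ks_\ell .
$$
Now (6.2) gives
$$
s_{\ell+1}\ \ge\ \frac{0.96Ks_\ell}\beta-\frac{\sqrt2}{\beta^2}\cdot1.5\,\kappa Ks_\ell
\ =\ \frac{Ks_\ell}{5\kappa}\big(0.96-0.3\sqrt2\big)\ \ge\ \frac K{10\kappa}\,s_\ell .
$$
Finally, $f_{\ell+1}\le15\kappa^2s_{\ell+1}\le Ks_{\ell+1}$. This proves (6.3). ∎

The dependence on $K/\kappa$ cannot be improved. Consider the following *guarded* rule: run LS$_1$ if
$$
\|(X-\widetilde X)W\|_F>\kappa\,\|P_{\widetilde X^\perp}(X-\widetilde X)W\|_F,
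$$
and run OPTQ otherwise. It uses only the current layer.

**Proposition 6.2.** *The guarded rule is $(\kappa,C)$-accurate, with $C$ depending only on the widths and on $\lambda$. Under the hypotheses of Theorem 3.2, it satisfies (3.1) with $\rho_+=\max\{1,K/\kappa\}$.*

*Proof.* Accuracy follows in both cases from Lemma 2.1, since $P_{\widetilde X^\perp}(X-\widetilde X)W=P_{\widetilde X^\perp}XW$.

An OPTQ step gives $|E^{[\ell+1]}|_{\ell+1}\le|E^{[\ell]}|_\ell+K\varepsilon$. At an LS$_1$ step, (3.2) and the test give
$$
|P_{\widetilde X^\perp}\mathcal J^{[\ell]}(E^{[\ell]})|_{\ell+1}\le\frac K\kappa\|\mathcal J^{[\ell]}(E^{[\ell]})\|_F\le\frac K\kappa|E^{[\ell]}|_\ell .
$$
Conclude as in Theorem 3.2. ∎

In particular, growth stays linear if one corrects only when the correction shrinks the inherited error by more than a factor $K$.

## 7. Conclusions and Future Work

The single-layer advantage of Qronos proved in [1] does not survive composition. On $K$-stable ReLU networks, least-squares correction turns linear growth into exponential growth with worst-case base $(1+K)/2$. For $K\ge40\kappa^2$, a layer-wise guarantee with factor $\kappa$ forces a base of order $K/\kappa$, and the guarded rule attains this order.

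Some questions remain open:

- The base for Qronos itself is determined only within an additive $1/2$.
- Theorem 6.1 does not cover the range $\kappa<K<40\kappa^2$.
- The upper bounds assume preserved masks, so they describe fine grids.
- We have not treated objectives that are measured after the nonlinearity.

Our constructions are adversarial and do not contradict the gains reported for trained models [3, 4]. Whether such models contain the unstable directions found here is an empirical question.

## Appendix A. Proofs of Auxiliary Lemmas

### A.1. Proof of Lemma 3.1

The first inequality holds because $I-2P$ is orthogonal.

For the others, let $x$ and $y$ be unit vectors at angle $\theta$, and put $t=\cos(\theta/3)\in[\frac12,1]$. We claim that
$$
y^\top P_2P_1x\le t^3 .
$$
This is clear unless the left side is positive. In that case the three angles
$$
\theta_1=\angle(x,P_1x),\qquad\theta_2=\angle(P_1x,P_2y),\qquad\theta_3=\angle(P_2y,y)
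$$
lie in $[0,\pi/2)$, and their sum is at least $\theta$. By concavity of $\log\cos$,
$$
y^\top P_2P_1x=\cos\theta_1\cos\theta_2\cos\theta_3\le\cos^3\Big(\frac{\theta_1+\theta_2+\theta_3}3\Big)\le t^3 .
$$

Since $y^\top x=4t^3-3t$, it follows that
$$
y^\top(P_2P_1-sI)x\le3st-(4s-1)t^3 .
$$
For $s=\frac13$, the right side is largest at $t=1$, where it equals $\frac23$. For $s=\frac38$, it is largest at $t=\frac{\sqrt3}2$, where it equals $\frac{3\sqrt3}8$. ∎

### A.2. Proof of Lemma 5.3

Let $Z\in\mathbb R^{m\times N}$. Normalize $\|\Psi\|_F=1$, and put
$$
\gamma=\tfrac13|\Psi_{ij}|-\sum_{k\ne j}|\Psi_{ik}|>0 .
$$
Since $\Psi\in\mathcal E$, we have $Z_{ij}>0$, so Lemma 5.2 applies at this entry.

Define $G_\ell=\Pi^{1-\ell}(X^{[\ell]}-\widetilde X^{[\ell]})$. Lemma 2.1 and the identity $T(\Pi Y)=\Pi T(Y)\Pi^{-1}$ give
$$
\Pi^{-\ell}E^{[\ell+1]}=\Pi^{-1}T(X-G_\ell)\,G_\ell W+\Pi^{-\ell}R .
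$$
The map $T$ is smooth near $X$, the matrix $Z$ has no zero entry, and $\mu$ is dominant. Hence there are constants $\varepsilon_0,C_1>0$, independent of $\Lambda$, with two properties.

- For all $k\ge0$, we have $\|\mathcal T^k\|\le C_1\mu^k$.
- If $G_\ell\in\mathcal E$ and $\max\{\delta,\|G_\ell\|_F\}\le\varepsilon_0$, then $\widetilde X^{[\ell]}$ has full column rank and the next mask is preserved. Moreover, $\Delta_\ell:=G_{\ell+1}-\mathcal TG_\ell$ satisfies
$$
\|\Delta_\ell\|_F\le C_1\big(\delta+\|G_\ell\|_F^2\big).\tag{A.1}
$$

Put $C_2=2C_1/(\mu-1)$, and fix $b_0$ so large that $\gamma\Lambda\ge\sqrt{mN}+C_2+\mu$. For small dyadic $\delta$, Lemma 5.2 shows that the first mask is preserved and that
$$
\|G_1\|_F\le\sqrt{mN}\,\Lambda\delta,\qquad
|\langle\Psi,G_1\rangle|\ge(\gamma\Lambda-\sqrt{mN})\delta\ge(C_2+\mu)\delta .
$$
Let $C_3=C_1(\sqrt{mN}\Lambda+C_2)$. Choose $c$ so small that $\delta\le c$ ensures these two estimates, and also
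$$
c\le\varepsilon_0,\qquad C_3c\le\varepsilon_0,\qquad C_3^2c\le1 .
$$

Assume $\delta\mu^L\le c$. We show by induction on $\ell\le L$ that the first $\ell$ masks are preserved and
$$
\sum_{k=1}^{\ell-1}\mu^{-k}\|\Delta_k\|_F\le C_2\delta .\tag{A.2}
$$
The case $\ell=1$ is immediate. Suppose that the claim holds up to some $\ell<L$. For $k\le\ell$ we have
$$
G_k=\mathcal T^{k-1}G_1+\sum_{h=1}^{k-1}\mathcal T^{k-1-h}\Delta_h ,\tag{A.3}
$$
and therefore $\|G_k\|_F\le C_3\delta\mu^k\le\varepsilon_0$. The next mask is preserved, and (A.1) yields
$$
\sum_{k=1}^{\ell}\mu^{-k}\|\Delta_k\|_F\le\frac{C_1\delta}{\mu-1}\big(1+C_3^2\delta\mu^{\ell+1}\big)\le C_2\delta .
$$
This completes the induction.

Finally, pair (A.3) at $k=L$ with $\Psi$ and use (A.2):
$$
\|G_L\|_F\ge|\langle\Psi,G_L\rangle|\ge\mu^{L-1}\big(|\langle\Psi,G_1\rangle|-C_2\delta\big)\ge\delta\mu^L .\qquad∎
$$
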